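# Edges, outliers and eigenvectors of Kendall's tau for correlated data in the quadratic regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousseyroux, Espana and Smerlak (2025) found that the Kendall matrix of $p$ independent features and $n$ observations has a Marčenko-Pastur limit when $p$ is of order $n^2$. We allow correlated features and control individual eigenvalues and eigenvectors. For a Gaussian copula whose correlation matrix $\Sigma$ has bounded norm, the Kendall matrix behaves like a Wishart matrix with $n(n-1)/2$ degrees of freedom and covariance $\frac2\pi[\arcsin\Sigma-2\arcsin(\Sigma/2)]$. Its only additional outliers are $n-1$ diverging eigenvalues and, in some spectral gaps, a cluster of exactly $n-1$ eigenvalues. We deduce the limit of the smallest eigenvalue, a phase transition for its eigenvector, and the out-of-sample risk of Markowitz portfolios, which can be strictly below that of every rotationally invariant estimator. The bulk law and the lower bound on the spectrum extend to heavy-tailed factor models.

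## I. Introduction

Much is known about Kendall's correlation matrix $\boldsymbol\tau$ when the number of features $p$ is proportional to the number of observations $n$. For independent features, its spectrum is an affine image of the Marčenko-Pastur (MP) law [1, 2], and its largest eigenvalue has Tracy-Widom fluctuations [3]. The limiting distribution is also known for Gaussian copulas [4] and for other kernels [5]. Bousseyroux, Espana and Smerlak [6] discovered a second regime: for independent features and $p\asymp n^2$, a new MP law appears, with aspect ratio $p/\binom n2$.

One motivation for this regime is portfolio construction. Espana, Le Coz and Smerlak [7] observed numerically that Kendall-type matrices recover low-risk eigenvectors from very few observations, and yield better portfolios than rotationally invariant cleaning of the sample correlation matrix. Explaining this requires correlated features. It also requires more than a limiting distribution, since one eigenvalue near zero can dominate $\boldsymbol\tau^{-1}$.

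Two obstacles arise. First, $\boldsymbol\tau$ is then the Gram matrix of an array in which neither the rows nor the columns are independent. The theorems of Bai and Silverstein on outliers and exact separation [8], the edge results for random tensors [9], and the recent anisotropic laws [10, 11] all need independence in at least one direction. Second, the reduction in [6] discards a perturbation of rank $O(n)$, which can create outliers. We will see that it sometimes does.

Theorem 2 overcomes both obstacles. Its proof reveals the observations one at a time, along an interpolation that makes the resolvent almost a martingale. Cheng and Montanari [12] used such an interpolation for independent columns and negative spectral parameters. It is a discrete form of the method of characteristics [11, 13]. We add two ingredients. The Hadamard product of the resolvent with $\Sigma$ controls the dependence between columns, and a matrix Burkholder inequality excludes outliers.

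## II. Main result

*Kendall Correlation Matrix.* Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N(0,\Sigma)$ vectors with coordinates $x_{ki}$, where $\Sigma$ is a $p\times p$ correlation matrix. Since ranks are invariant under increasing maps, this covers all laws with continuous margins and a Gaussian copula. Put $M=n(n-1)/2$ and $q'=p/M$. Throughout, for a constant $L$,
$$\|\Sigma\|\le L,\qquad 1/L\le q'\le L. \tag{1}$$
Scalar functions act entrywise, and $\circ$ is the Hadamard product. The Kendall matrix is $\boldsymbol\tau=\Theta\Theta^\top$, where $\Theta$ has the $M$ columns $M^{-1/2}\operatorname{sign}(\mathbf x_i-\mathbf x_j)$, $i<j$.

Let $u=2\Phi-1$, with $\Phi$ the standard normal distribution function. The Hoeffding decomposition
$$\operatorname{sign}(x-y)=u(x)-u(y)+h(x,y) \tag{2}$$
defines a kernel $h$ that is centered in each variable separately. As in [4], the arcsine formula gives
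$$S:=\operatorname{Cov}u(\mathbf x_1)=\tfrac2\pi\arcsin(\Sigma/2),\qquad K:=\operatorname{Cov}h(\mathbf x_1,\mathbf x_2)=\tfrac2\pi\arcsin\Sigma-2S.$$
Both $3S$ and $3K$ are convex combinations of Hadamard powers of $\Sigma$, so their spectra lie in $[\lambda_{\min}(\Sigma),L]$.

*The Spectrum in the Quadratic Regime.* For independent features the following is known.

**Theorem 1** (Theorem 2 of [6]). *If $\Sigma=I$ and $q'$ converges, the empirical spectral distribution of $3\boldsymbol\tau$ converges almost surely to the MP law with parameter $\lim q'$.*

To treat portfolios we add a deterministic real symmetric matrix $A$, with $0\preceq A\preceq LI$.

**Definition 1.** Let $Q(z)$ and $b(z)$ solve
$$Q=(A+bK-z)^{-1},\qquad \frac1b=1+\frac1M\operatorname{tr}KQ, \tag{3}$$
in the sense of Appendix A. Define the probability measure $\mu$ by $\frac1p\operatorname{tr}Q(z)=\int\frac{\mu(d\lambda)}{\lambda-z}$. Put $\sigma(z)=\frac1M\operatorname{tr}SQ(z)$, and let $\mathcal Z$ be the set of zeros of $\sigma$ in $\mathbb R\setminus\operatorname{supp}\mu$.

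Equations (3) are the usual ones for $A$ plus a Wishart matrix with $M$ degrees of freedom and mean $K$. The function $\sigma$ increases on each gap of the support, so it has at most one zero there. It has none outside the convex hull of the support.

We write $\nu_\pm$ for the numbers of positive and negative eigenvalues. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. Constants may depend on $L$ and on the parameter $\delta$ below.

**Theorem 2.** *Assume (1). Fix $\delta>0$, let $a,a'\in\mathbb R^p$ be deterministic unit vectors, and set*
$$\mathcal D=\{z\in\mathbb C:\ |z|\le1/\delta,\ \operatorname{dist}(z,\operatorname{supp}\mu\cup\mathcal Z)\ge\delta\}.$$
*There is an absolute constant $c_0>0$ such that the following hold w.o.p.*

*(i) The matrix $\boldsymbol\tau+A$ has no eigenvalue in $\mathcal D$.*

*(ii) For all $z\in\mathcal D$, $\ |a^\top(\boldsymbol\tau+A-z)^{-1}a'-a^\top Q(z)a'|\le n^{-c_0}$.*

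*(iii) For all real $E\in\mathcal D$, the number of eigenvalues of $\boldsymbol\tau+A$ below $E$ is exactly*
$$\nu_-\big(A+b(E)K-E\big)-(M-n+1)\,\mathbf 1_{b(E)<0}-(n-1)\,\mathbf 1_{\sigma(E)<0}.$$

Part (ii) contains Theorem 1, and describes how any deterministic vector is distributed over the eigenvectors. The count in (iii) is $0$ to the left of the support and $p-n+1$ to its right. Across a point of $\mathcal Z$ it jumps by $n-1$.

The last fact has a simple interpretation, in the spirit of the two-Wishart picture proposed in [6]. The terms $u(\mathbf x_i)$ form a matrix of rank $n-1$ with very large eigenvalues. At bounded energies they act as $n-1$ linear constraints. Compressing a matrix by such constraints can move eigenvalues into a gap, and $\sigma=0$ is the secular equation for their position.

*Factors and Heavy Tails.* Assumption (1) excludes a market mode. To include one, together with a fluctuating volatility, suppose that we observe
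$$y_{ki}=e^{t_i}(\beta_k\cdot f_i+x_{ki}),\qquad |\beta_k|\le L,\qquad |t_i|+|f_i|\le L\log n, \tag{4}$$
where $t_i\in\mathbb R$ and $\beta_k,f_i\in\mathbb R^d$ are deterministic and $d\le L$. After conditioning, this includes Gaussian and Student factor models.

Let $h_{k,ij}(x_{ki},x_{kj})$ be the second-order Hoeffding component of $\operatorname{sign}(y_{ki}-y_{kj})$. Let $K_{ij}$ be the covariance of this vector indexed by $k$. Replace (3) by
$$Q=\Big(A+\frac1M\sum_{i<j}b_{ij}K_{ij}-z\Big)^{-1},\qquad \frac1{b_{ij}}=1+\frac1M\operatorname{tr}K_{ij}Q, \tag{5}$$
and define $\mu$ and $\sigma$ from $Q$ as before.

**Theorem 3.** *Assume (1), let $\boldsymbol\tau$ be the Kendall matrix of the data (4), and put $E_-=\min\operatorname{supp}\mu$. For fixed $\delta>0$, w.o.p.*
$$\lambda_{\min}(\boldsymbol\tau+A)\ge E_--\delta.$$
*If $|z|\le1/\delta$, $\operatorname{dist}(z,[E_-,\infty))\ge\delta$, and $N$ is a deterministic real matrix with $\|N\|\le1$, then w.o.p.*
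$$\tfrac1p\big|\operatorname{tr}N\big[(\boldsymbol\tau+A-z)^{-1}-Q(z)\big]\big|\le n^{-c_0}.$$

The second assertion shows that the first is sharp whenever $\mu$ gives non-vanishing mass to each neighborhood of $E_-$. Section III proves Theorem 2, and Section IV gives applications. Theorem 3 is proved in Appendix C.

## III. Proof of Theorem 2

We write $U\prec V$ if $|U|\le n^\gamma V$ w.o.p. for every $\gamma>0$. When $U$ is bounded by a power of $n$ and $V$ is a power of $n$, such a bound passes to moments and conditional expectations. Fix $\alpha=1/25$ and $\varepsilon=1/1000$.

We first work with the kernels $h_{k,ij}$ and equations (5), of which (2) and (3) are a special case. Choose a constant $\omega\in(0,1]$ such that $\omega^2|\sigma(z)|\le1/2$ whenever $\operatorname{dist}(z,\operatorname{supp}\mu)\ge\delta$. To observation $j$ we attach the $p\times j$ block $F_j$ with entries
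$$(F_j)_{ki}=\frac{h_{k,ij}(x_{ki},x_{kj})}{\sqrt M}\quad(i<j),\qquad (F_j)_{kj}=\frac{\omega\,u(x_{kj})}{\sqrt M}.$$
Put $F=[F_1,\dots,F_n]$ and $b_*=(1+\omega^2\sigma)^{-1}$. Distinct columns are uncorrelated, so
$$B_j^0:=\big(I+\mathbb E F_j^\top QF_j\big)^{-1}=\operatorname{diag}(b_{1j},\dots,b_{j-1,j},b_*).$$
Let $B^0=\bigoplus_jB_j^0$. At step $j$, the symbol $\mathbb E'$ denotes expectation given $\mathbf x_1,\dots,\mathbf x_{j-1}$. Note that $\mathbb E'F_j=0$.

The following estimates for one block are proved in Appendix B.

**Proposition 1.** *Let $a\in\mathbb C^p$, $N\in\mathbb C^{p\times p}$ and $X\in\mathbb C^{p\times r}$, with $r\le n^{3/2}$, be functions of $\mathbf x_1,\dots,\mathbf x_{j-1}$ of norm at most one.*

*(a) We have $\|F_j\|\le C$ w.o.p., $\ \mathbb E'F_jF_j^\top\preceq (C/n)I$, and $|F_j^\top a|\prec n^{-1/2}$.*

*(b) For a deterministic diagonal $B$ of bounded norm and a deterministic unit vector $v$,*
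$$\|(\mathbb E'-\mathbb E)F_jBF_j^\top\|\prec n^{-3/2},\qquad \|\mathbb E'(F_jv)(F_jv)^*\|\prec n^{-2}.$$

*(c) $\|F_j^\top NF_j-\mathbb E'F_j^\top NF_j\|\prec n^{-1/10}$.*

*(d) If $N=N^\top$ is deterministic, then $\|(\mathbb E'-\mathbb E)F_j^\top NF_j\|\prec n^{-1/10}$.*

*(e) W.o.p., $\|\mathbb E'F_j^\top NF_j\|\le C\|N\circ\Sigma\|$.*

*(f) $\|F_j^\top X\|\prec n^{-1/20}$.*

Part (e) is the substitute for independence. The new block and the current resolvent depend on the same past observations, but (e) shows that only the Hadamard product of the resolvent with $\Sigma$ matters.

**Proposition 2.** *Let $|z|\le1/\delta$, $\operatorname{dist}(z,\operatorname{supp}\mu)\ge\delta$, and $G=(A+FF^\top-z)^{-1}$. Let $X\in\mathbb R^{p\times r}$ and $Z\in\mathbb R^{(M+n)\times r}$ be deterministic, of norm at most $2$, with $r\le n^{3/2}$. Then $\|G\|+\|GF\|\prec1$ and*
$$\big\|(X+FZ)^\top G\,(X+FZ)-X^\top QX-Z^\top(I-B^0)Z\big\|\prec n^{-\varepsilon}. \tag{6}$$
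*If $z$ is real, then w.o.p.*
$$\nu_-(A+FF^\top-z)=\nu_-(Q)-\nu_-(B^0). \tag{7}$$

*Proof.* By conjugation, assume $\eta=\operatorname{Im}z\ge0$. Until Step 4, assume also that $\eta\ge n^{-\varepsilon}$.

**The interpolation.** Put $\mathcal K_j=M^{-1}\sum_{i<j}b_{ij}K_{ij}$, the sum being over $i$. By (A1) its norm is $O(1/n)$. Define
$$G_j=\Big(A+\sum_{l\le j}F_lF_l^\top+\sum_{l>j}\mathcal K_l-z\Big)^{-1},\qquad \tilde G_j=(G_{j-1}^{-1}-\mathcal K_j)^{-1}.$$
Then $G_0=Q$ and $G_n=G$, and $\tilde G_j$ depends only on the first $j-1$ observations. Since $\operatorname{Im}b_{ij}\le0$, each of these complex symmetric matrices $R$ satisfies
$$\|R\|\le1/\eta,\qquad R^*R\preceq\operatorname{Im}R/\eta. \tag{8}$$
In particular, $\|\tilde G_j-G_{j-1}\|\le Cn^{-1+2\varepsilon}$. Moreover, if $R^{-1}=WW^\top+N$ with $W$ real and $\|N\|\le C$, the identity $R^*R^{-1}R=R^*$ gives
$$\|W^\top R\|^2\le\|R\|+C\|R\|^2. \tag{9}$$

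Split $Z$ into row blocks $Z_j$ matching the blocks of $F$, and set
$$X_j=X+\sum_{l\le j}F_lZ_l,\qquad \xi_j=F_j^\top\tilde G_jX_{j-1},$$
$$B_j=(I+F_j^\top\tilde G_jF_j)^{-1},\qquad \Lambda_j=\|(G_j-Q)\circ\Sigma\|.$$
By (9), $\|\tilde G_jX_{j-1}\|\le Cn^\varepsilon$. The resolvent and Woodbury identities give
$$G_j-G_{j-1}=\tilde G_j\,\Xi_j\,\tilde G_j,\qquad \Xi_j=\mathcal K_j-\mathcal K_jG_{j-1}\mathcal K_j-F_jB_jF_j^\top. \tag{10}$$

Let $C_j=(B_j^0)^*Z_j$, and let $\mathcal A_j$ be the event on which
$$
\begin{gathered}
\|B_j^{-1}-(B_j^0)^{-1}\|\le C\Lambda_{j-1}+n^{-\alpha},\\
\max_k|F_j^\top\tilde G_je_k|^2\le n^{-1+3\varepsilon},\qquad \|\xi_j\|\le n^{-\alpha},\\
\|\mathbb E'F_jB_j^0F_j^\top-\mathcal K_j\|\le n^{-1-\alpha},\qquad \|\mathbb E'F_jC_jC_j^*F_j^\top\|\le n^{-2+\varepsilon}\|Z_j\|_F^2.
\end{gathered}\tag{11}
$$
This event holds w.o.p. The first line follows by applying (c) to $\tilde G_j$, (e) to $\tilde G_j-Q$ and (d) to $Q$. The second follows from (a) and (f). The third follows from (b), since $\mathbb EF_jB_j^0F_j^\top=\mathcal K_j+O(n^{-2})$.

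Define indicators $\chi_j$ and $\iota_j=\chi_j\mathbf 1_{\mathcal A_j}$ recursively, by letting $\chi_j=1$ if and only if
$$\iota_1=\dots=\iota_{j-1}=1,\qquad \Lambda_{j-1}\le n^{-\alpha/2},\qquad \mathbb E'\mathbf 1_{\mathcal A_j^c}\le n^{-10}.$$
Thus $\chi_j$ is determined by the past. By Markov's inequality, the last condition holds for all $j$ w.o.p.

When $\chi_j=1$, the third line of (11) holds, because it too is determined by the past. Also, the diagonal entries of $G_{j-1}-Q$ are bounded by $\Lambda_{j-1}\le\eta$. Since $\operatorname{Im}Q\preceq C\eta I$, inequality (8) gives
$$\max_k|\tilde G_je_k|\le C. \tag{12}$$
When $\iota_j=1$, the first line of (11) and (8) similarly give
$$\|B_j-B_j^0\|\le C(\Lambda_{j-1}+n^{-\alpha}),\qquad \|\tilde G_jF_j\|^2\le\frac{\|\operatorname{Im}F_j^\top\tilde G_jF_j\|}\eta\le C. \tag{13}$$

Put $\Delta_j=\iota_j(G_j-G_{j-1})$ and $d_j=\Delta_j-\mathbb E'\Delta_j$. As $\|F_j\|^2\le Cn$ always, the complement of $\mathcal A_j$ contributes negligibly to $\mathbb E'F_jB_j^0F_j^\top$ when $\chi_j=1$. Hence, in operator norm,
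$$\mathbb E'[\iota_j\Xi_j]=-\mathbb E'\big[\iota_jF_j(B_j-B_j^0)F_j^\top\big]+O(n^{-1-\alpha})=O(n^{-1-\alpha/2}). \tag{14}$$
The last bound uses (13), (a) and the Cauchy-Schwarz inequality.

**Step 1: the Hadamard product stays small.** By (10), (11) and Schur's inequality (A3),
$$\|\Delta_j\circ\Sigma\|\le Cn^{-1+3\varepsilon}.$$
By (A6), all partial sums of the martingale $\sum_jd_j\circ\Sigma$ are therefore $\prec n^{-1/2+3\varepsilon}$.

For the drift, use the first equality in (14). Apply (A3) to the rows of $\tilde G_jF_j$, regarded as vectors in $L^2(\mathbb E')$. By (a) and (12), their squared norms are at most $C/n$. The remainder in (14) is handled by (A3) and (12). We obtain
$$\|(\mathbb E'\Delta_j)\circ\Sigma\|\le\frac Cn(\Lambda_{j-1}+n^{-\alpha}),$$
with $C$ independent of $\eta$. Thus w.o.p., as long as $\iota_j=1$,
$$\Lambda_j\le Cn^{-\alpha}+\frac Cn\sum_{l<j}\Lambda_l.$$
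Gronwall's lemma gives $\Lambda_j\le C'n^{-\alpha}\le n^{-\alpha/2}$. By induction, w.o.p. $\iota_j=1$ for every $j$.

**Step 2: the resolvent stays bounded.** Put $\hat G_j=Q+\sum_{l\le j}\Delta_l$. By (14), the drifts $\mathbb E'\Delta_j$ have total norm $o(1)$. By (13), $\|\Delta_j\|\le C$ and
$$\Delta_j^*\Delta_j\preceq C\chi_j\big(n^{-1}I+\tilde G_j^*F_jF_j^\top\tilde G_j\big).$$
Using (a) and (12), we deduce
$$\mathbb E'\Delta_j^*\Delta_j\preceq\frac Cn\big(I+\hat G_{j-1}^*\hat G_{j-1}\big),\qquad \mathbb E\operatorname{tr}|\Delta_j|^m\le C^m\frac pn\quad(m\ge2).$$
The matrix $\Delta_j\Delta_j^*$ is the complex conjugate of $\Delta_j^*\Delta_j$, so it obeys the conjugate bound. With $\|R\|_m=(\mathbb E\operatorname{tr}|R|^m)^{1/m}$, inequality (A6) yields
$$\|\hat G_j\|_m^2\le C_m\Big(p^{2/m}+\frac1n\sum_{l<j}\|\hat G_l\|_m^2\Big).$$
Gronwall's lemma gives $\|\hat G_j\|_m\le C_m'p^{1/m}$. Since $m$ is arbitrary, Markov's inequality and Step 1 show that
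$$\max_j\|G_j\|\prec1. \tag{15}$$
Then (9) gives $\|GF\|\prec1$.

**Step 3: proof of (6).** Put $\Psi_j=X_j^\top G_jX_j$. Woodbury's identity gives $F_j^\top G_jX_{j-1}=B_j\xi_j$ and $F_j^\top G_jF_j=I-B_j$. When all the $\iota_j$ equal one, it follows that
$$\Psi_n-X^\top QX=\sum_jP_j+\sum_j(Y_j+Y_j^\top)+\sum_jZ_j^\top(I-B_j)Z_j,$$
where $P_j=X_{j-1}^\top\Delta_jX_{j-1}$ and $Y_j=\iota_jZ_j^\top B_j\xi_j$. By (13), the last sum is $Z^\top(I-B^0)Z+O(n^{-\alpha/2})$. For the other two sums we use
$$\mathbb E'\xi_j=0,\qquad \mathbb E'\xi_j^*\xi_j\preceq Cn^{-1+2\varepsilon}I.$$

By (14), the total drift of $\sum P_j$ is $O(n^{-\alpha/2+2\varepsilon})$. Moreover, $P_j=-\iota_j\xi_j^\top B_j\xi_j+O(n^{-1+2\varepsilon})$. Hence $\|P_j\|\le Cn^{-2\alpha}$, and both conditional variances sum to $O(n^{-2\alpha+2\varepsilon})$. By (A6), $\|\sum P_j\|\prec n^{-\varepsilon}$.

Replacing $B_j$ by $B_j-B_j^0$, at a negligible cost, shows that
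$$\|\mathbb E'\iota_jB_j\xi_j\|\le Cn^{-1/2-\alpha/2+\varepsilon}.$$
Stack these $n$ matrices and multiply by $Z^\top$. The total drift of $\sum Y_j$ is then seen to be $O(n^{-\alpha/2+\varepsilon})$. Next, $\|Y_j\|\le Cn^{-\alpha}$, and
$$Y_jY_j^*\preceq Cn^{-2\alpha}Z_j^\top Z_j,\qquad Y_j^*Y_j\preceq2\chi_j\xi_j^*C_jC_j^*\xi_j+Cn^{-\alpha}\xi_j^*\xi_j.$$
By the last bound in (11) and $\|Z\|_F^2\le4n^{3/2}$, both conditional variances sum to $O(n^{-\alpha+2\varepsilon})$. Thus $\|\sum Y_j\|\prec n^{-\varepsilon}$, which proves (6).

**Step 4: passage to the real axis.** If $\eta<n^{-\varepsilon}$, apply the preceding steps at $z'=\operatorname{Re}z+in^{-\varepsilon}$. The matrices $G_j^{-1}$ at $z$ and $z'$ differ by $O(n^{-\varepsilon})$. By (15) and a Neumann series, w.o.p. all the $G_j$ and $\tilde G_j$ exist at $z$. Their norms are $\prec1$, and they differ from their values at $z'$ by $\prec n^{-\varepsilon}$. Now (9) and $G(z)-G(z')=(z-z')G(z)G(z')$ transfer the bound on $GF$ and (6) to $z$.

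Finally, let $z$ be real. The matrices $G_{j-1}^{-1}$ and $\tilde G_j^{-1}$ differ by $O(1/n)$, so w.o.p. they have the same inertia. Also, $I+F_j^\top\tilde G_jF_j=(B_j^0)^{-1}+o(1)$. By (A7), adding $F_jF_j^\top$ removes exactly $\nu_-(B_j^0)$ negative eigenvalues. Summing over $j$ gives (7). ∎

*Return to Kendall's Matrix.* We now take all kernels equal to $h$, so that $b_{ij}=b$. Reorder the columns of $F$ so that the $M$ pairs come first. Let $D$ be the $n\times M$ matrix with columns $e_i-e_j$. By (2),
$$\Theta=FJ,\qquad J=\begin{pmatrix}I_M\\ D/\omega\end{pmatrix}.$$
Let $\mathcal E=\operatorname{ran}D^\top\oplus\mathbb R^n$, which has dimension $2n-1$, and let $Z$ be its isometric embedding in $\mathbb R^{M+n}$.

On $\mathcal E^\perp$, the matrix $JJ^\top$ is the identity. Since $DD^\top=nI-\mathbf 1\mathbf 1^\top$, on $\mathcal E$ it equals $(1+n/\omega^2)\Pi_1$, where $\Pi_1$ projects onto $\{(D^\top v,nv/\omega):v\perp\mathbf 1\}$. If $\Pi_0$ projects onto $\{(0,v):v\perp\mathbf 1\}$, then $\|\Pi_1-\Pi_0\|=O(n^{-1/2})$. Therefore
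$$\boldsymbol\tau=FF^\top+FZ\,\Omega\,Z^\top F^\top,\qquad \Omega=\frac n{\omega^2}\Pi_1-(I-\Pi_1),$$
and $\Omega^{-1}=\Pi_0-I+O(n^{-1/2})$.

Apply (6) with the test matrices $[a,a',0]$ and $[0,0,Z]$. Up to errors $\prec n^{-\varepsilon}$, it gives $a^\top Ga'=a^\top Qa'$, $\ Z^\top F^\top G[a,a']=0$, and
$$\Gamma:=\Omega^{-1}+Z^\top F^\top GFZ=\Pi_0-Z^\top B^0Z.$$
The matrix on the right is scalar on three orthogonal subspaces:

| Subspace | Dimension | Value |
|---|---|---|
| $\operatorname{ran}D^\top\oplus0$ | $n-1$ | $-b$ |
| $0\oplus\mathbf 1^\perp$ | $n-1$ | $1-b_*=\omega^2\sigma b_*$ |
| $0\oplus\mathbb R\mathbf 1$ | $1$ | $-b_*$ |

On $\mathcal D$ these three values are bounded away from zero (Appendix A), so $\|\Gamma^{-1}\|\le C$ w.o.p. Woodbury's identity
$$(\boldsymbol\tau+A-z)^{-1}=G-GFZ\,\Gamma^{-1}Z^\top F^\top G$$
then proves (ii) at each fixed $z$, with $c_0=\varepsilon/2$. It also gives $\|(\boldsymbol\tau+A-z)^{-1}\|\prec1$.

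For real $z=E$ we have $b_*>0$, so
$$\nu_-(B^0)=M\mathbf 1_{b<0},\qquad \nu_+(\Omega)=n-1,\qquad \nu_+(\Gamma)=(n-1)(\mathbf 1_{b<0}+\mathbf 1_{\sigma>0}).$$
Equations (7) and (A7) give (iii).

Finally, take a union bound over $n^{-1}$-nets of $\mathcal D$ and of $\mathcal D\cap\mathbb R$. The resolvent bound excludes eigenvalues near each net point, and extends (ii) and (iii) to the neighboring points. This proves (i) and completes the proof. ∎

## IV. Applications

The corollaries below are proved in Appendix D. Here $o(1)$ denotes almost sure convergence to zero, and we assume $\Sigma\succeq I/L$ in addition to (1). Let $\kappa_1\le\dots\le\kappa_p$ be the eigenvalues of $K$, and put
$$\psi(x)=x\Big(1-\frac1M\sum_k\frac{\kappa_k}{\kappa_k-x}\Big).$$

**Corollary 1** (The lowest mode). *If $q'\le1-1/L$, then*
$$\lambda_{\min}(\boldsymbol\tau)=\lambda_-+o(1),\qquad \lambda_-:=\max_{0<x<\kappa_1}\psi(x)\ \ge\ \tfrac13\lambda_{\min}(\Sigma)(1-\sqrt{q'})^2.$$
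*Suppose also that $\kappa_2-\kappa_1\ge1/L$. Then unit eigenvectors $\phi$ and $\hat\phi$ for the smallest eigenvalues of $K$ and $\boldsymbol\tau$ satisfy*
$$\langle\phi,\hat\phi\rangle^2=\frac{\Big(1-\frac1M\sum_{k\ge2}\frac{\kappa_k^2}{(\kappa_k-\kappa_1)^2}\Big)_+}{1-\frac1M\sum_{k\ge2}\frac{\kappa_k}{\kappa_k-\kappa_1}}+o(1),$$
*where the fraction is read as zero when its numerator vanishes.*

This is the transition of spiked covariance models [14, 15], with sample size $M$ in place of $n$.

For a predictor $g\ne0$ and a ridge $\gamma\ge0$, the Kendall-Markowitz portfolio is
$$w_\gamma=\frac{(\boldsymbol\tau+\gamma)^{-1}g}{g^\top(\boldsymbol\tau+\gamma)^{-1}g}.$$
For returns with covariance $\Sigma$, its out-of-sample risk is $w_\gamma^\top\Sigma w_\gamma$.

**Corollary 2** (Risk). *Let $g$ be deterministic and $\gamma>0$ be fixed. With $Q$ and $b$ evaluated at $A=0$ and $z=-\gamma$,*
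$$w_\gamma^\top\Sigma w_\gamma=(1+o(1))\frac{g^\top Q(\Sigma+\zeta K)Qg}{(g^\top Qg)^2},\qquad \zeta=\frac{b^2\operatorname{tr}(KQ\Sigma Q)}{M-b^2\operatorname{tr}(KQKQ)}.$$
*If $q'\le1-1/L$, then*
$$w_0^\top\Sigma w_0=(1+o(1))\left[\frac{g^\top K^{-1}\Sigma K^{-1}g}{(g^\top K^{-1}g)^2}+\frac{\operatorname{tr}(K^{-1}\Sigma)}{(M-p)\,g^\top K^{-1}g}\right].$$

A rotationally invariant estimator keeps the eigenspaces of the Pearson (or Spearman) sample matrix and changes its eigenvalues. Its portfolio therefore lies in $\mathbb Rg+\mathcal V$, where $\mathcal V$ is the range of that sample matrix. This remains true if the eigenvalues are chosen by an oracle who knows $\Sigma$.

**Corollary 3** (Comparison with eigenvalue cleaning). *Let $g$ be uniform on the sphere of radius $\sqrt p$ and independent of the data, as in the random long-short strategy of [7]. Then*
$$\inf\{p\,w^\top\Sigma w:\ w\in\mathbb Rg+\mathcal V,\ w^\top g=1\}=1+o(1).$$
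*If $\frac1p\sum_{k\ne l}\Sigma_{kl}^4\ge\delta$, there are $\gamma,c>0$, depending only on $L$ and $\delta$, such that*
$$p\,w_\gamma^\top\Sigma w_\gamma\le1-c+o(1).$$
*If instead $\frac1p\sum_{k\ne l}\Sigma_{kl}^4\to0$, then $p\,w_\gamma^\top\Sigma w_\gamma\ge1-o(1)$ for every fixed $\gamma>0$.*

*One Correlated Pair.* Fix $\rho\in(0,1)$, and put
$$r=\tfrac6\pi\big[\arcsin\rho-2\arcsin(\rho/2)\big],\qquad r_S=\tfrac6\pi\arcsin(\rho/2).$$
Suppose that two assets have correlation $\rho$ and all other correlations vanish. This idealizes the duplicate-stock experiment of [7]. Then $\phi=(e_1-e_2)/\sqrt2$. For $q'<r^2$ the squared overlap is asymptotically $(1-q'/r^2)/(1-q'/r)$, while for $r^2\le q'<1$ it vanishes. The lowest Kendall eigenvector thus detects the pair from $n\approx\sqrt{2p}/r$ observations onward.

*Many Correlated Pairs.* Suppose that the assets form $p/2$ independent pairs with correlation $\rho$. For $g$ as in Corollary 3,
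$$p\,w_0^\top\Sigma w_0=1+r^2-2r\rho+\frac{q'}{1-q'}(1-r\rho)+o(1).$$
For $\rho=0.9$, the unregularized Kendall portfolio beats every rotationally invariant one up to $q'\approx0.43$.

The same model shows that $\mathcal Z$ can be nonempty. The matrices $K$ and $S$ have eigenvalues $(1\pm r)/3$ and $(1\pm r_S)/3$ on common eigenspaces. Hence $\operatorname{tr}S(K-x)^{-1}$ vanishes at $x_0=(1-rr_S)/3$. For small fixed $q'$ we have $\psi'(x_0)>0$, so $\psi(x_0)$ lies in a gap of $\mu$ by (A2). Theorem 2 places exactly $n-1$ eigenvalues of $\boldsymbol\tau$ near this point. The corresponding Wishart matrix has none there [8].

## Appendix A: Reminders

*The deterministic equations.* By [16, Theorem 1], (5) has a unique solution for which each $1/b_{ij}-1$ is the Stieltjes transform of a finite positive measure on $[0,\infty)$. In the upper half-plane, $\operatorname{Im}b_{ij}\le0$ and $\operatorname{Im}Q\succeq0$.

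By the Herglotz representation, $Q$ is the Stieltjes transform of a positive matrix-valued measure of mass $I$ on $[0,\infty)$, with normalized trace $\mu$. Likewise, $1-b_{ij}$ is the transform of a positive measure of mass $\operatorname{tr}K_{ij}/M$. These measures are carried by $\operatorname{supp}\mu$, because
$$\sum_{i<j}(1-b_{ij})=p-\operatorname{tr}(A-z)Q.$$
Also $\|K_{ij}\|\le C$, by (B2). For $|z|\le1/\delta$, $\operatorname{dist}(z,\operatorname{supp}\mu)\ge\delta$ and $\eta=\operatorname{Im}z\ge0$, it follows that
$$\|Q\|+|b_{ij}|+|b_{ij}|^{-1}\le C,\qquad c\eta I\preceq\operatorname{Im}Q\preceq C\eta I, \tag{A1}$$
and that $Q$ and $b_{ij}$ have bounded derivatives. The lower bound uses $\operatorname{Im}Q\succeq\eta Q^*Q$.

Since $\operatorname{tr}S=p/3$, we get $\operatorname{Im}\sigma\ge c\eta$, and $\sigma'\ge c$ at real points. The second inequality bounds $|\sigma|$ below at real points a fixed distance from $\operatorname{supp}\mu\cup\mathcal Z$, and hence near them. The first handles the remaining points. Thus $|\sigma|\ge c$ on $\mathcal D$.

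For $A=0$, equations (3) read $z=\psi(z/b)$. Suppose that $K$ is invertible and $q'<1$. Silverstein and Choi [17] show that $\mu(\{0\})=0$ and that, for real $x\ne0$ outside the spectrum of $K$,
$$\psi'(x)>0\quad\Longrightarrow\quad\psi(x)\notin\operatorname{supp}\mu,\quad b(\psi(x))=\psi(x)/x. \tag{A2}$$

*Schur's inequality.* If $R_{kl}=\langle v_k,w_l\rangle$ for vectors in a Hilbert space, then
$$\|R\circ N\|\le\max_k|v_k|\,\max_l|w_l|\,\|N\|. \tag{A3}$$
In particular, Hadamard multiplication by a correlation matrix is a contraction.

*Gaussian inequalities.* Since $\Sigma\preceq LI$, the Gaussian Hölder inequality of Chen, Dafnis and Paouris [18, Theorem 1] gives
$$\mathbb E\prod_kf_k(x_{k1},\dots,x_{kn})\le\prod_k(\mathbb Ef_k^L)^{1/L}\qquad(f_k\ge0). \tag{A4}$$
Combined with Hoeffding's lemma, it shows that for centered $f_k$ the sum $\sum_kf_k(x_{kj})$ is sub-Gaussian with variance proxy $L\sum_k\|f_k\|_\infty^2$.

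Let $y,y'$ be independent copies of a centered Gaussian vector. For a matrix-valued $C^1$ function $f$ with bounded derivative, the Maurey-Pisier inequality [19] states that
$$\mathbb E\|f(y)-\mathbb Ef\|^m\le(\pi/2)^m\,\mathbb E\|Df(y)[y']\|^m\qquad(m\ge1). \tag{A5}$$

*Matrix martingales.* For matrix martingale differences $d_j$ and $m\ge2$, the Burkholder inequality of Junge and Xu [20] states that
$$\Big\|\sum d_j\Big\|_m\le C_m\Big[\Big\|\sum\mathbb E'd_j^*d_j\Big\|_{m/2}^{1/2}+\Big\|\sum\mathbb E'd_jd_j^*\Big\|_{m/2}^{1/2}+\Big(\sum\|d_j\|_m^m\Big)^{1/m}\Big]. \tag{A6}$$
Suppose that the dimensions and the number of terms are polynomial in $n$. If the increments have norm at most $v$, and both variance sums have norm at most $v^2$, then all partial sums have norm $\prec v$.

*Inertia.* Let $H$ and $\Omega$ be real, symmetric and invertible, and let $W$ be real. The two Schur complements of $\begin{pmatrix}H&W\\W^\top&-\Omega^{-1}\end{pmatrix}$ give
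$$\nu_-(H+W\Omega W^\top)=\nu_-(H)+\nu_+(\Omega^{-1}+W^\top H^{-1}W)-\nu_+(\Omega). \tag{A7}$$

## Appendix B: Proof of Proposition 1

In this appendix, write $F=F_j$ and $y=\mathbf x_j$.

*Linear forms and covariances.* Given the past, (A4) shows that each entry of $F^\top a$ is sub-Gaussian with variance proxy $C/M$. Hence $|F^\top a|\prec n^{-1/2}$.

Let $f(y)=(f_k(y_k))_k$ and $g(y)=(g_k(y_k))_k$ be centered. Denote by $\hat f_m,\hat g_m\in\mathbb C^p$ their coefficients in the orthonormal Hermite basis. Mehler's formula gives
$$\mathbb Ef^\top Ng=\sum_{m\ge1}\hat f_m^\top(N\circ\Sigma^{\circ m})\hat g_m \tag{B1}$$
and
$$\mathbb Eff^*=\sum_{m\ge1}\operatorname{diag}(\hat f_m)\,\Sigma^{\circ m}\operatorname{diag}(\hat f_m)^*\preceq L\max_k\mathbb E|f_k|^2\,I. \tag{B2}$$
Each column of $F$ thus has conditional covariance at most $(C/M)I$, and $\mathbb E'FF^\top\preceq(C/n)I$.

For $i<j$, the conditional covariance of column $i$ depends only on $\mathbf x_i$. That of the last column is deterministic. So (A6) gives the first bound in (b). For deterministic $v$, Hoeffding's inequality given $y$ shows that $|(Fv)_k|\prec1/n$. Then (B2) gives the second bound in (b).

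*Operator norms.* Let $R$ be a $p\times(j-1)$ matrix with entries $r_{ki}(x_{ki},y_k)$, where the $r_{ki}$ are bounded by a constant and centered in their first variable. Fix $y$ and a real unit vector $v$. Each $(Rv)_k$ is sub-Gaussian with a bounded constant. Denote its variance by $s_k^2$.

For a small constant $\lambda$, the inequality $e^t\le1+te^t$ and Cauchy-Schwarz give $\mathbb E[e^{L\lambda(Rv)_k^2}\mid y]\le1+Cs_k$. By (A4), for every set of rows $\mathcal I$,
$$\mathbb P\Big(\sum_{k\in\mathcal I}(Rv)_k^2>C\sum_{k\in\mathcal I}s_k+Ct\ \Big|\ y\Big)\le e^{-t}. \tag{B3}$$
Take a union bound over a $1/2$-net of at most $5^n$ vectors, and then over the at most $p^{|\mathcal I|}$ sets of each size. The last column of $\sqrt MF$ has bounded entries. We conclude that w.o.p.
$$\|F\|\le C,\qquad \|F_{\mathcal I}\|^2\le C\,\frac{|\mathcal I|\log n+n}M\quad\text{for all }\mathcal I, \tag{B4}$$
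where $F_{\mathcal I}$ is the restriction to the rows in $\mathcal I$. This completes (a).

*Smoothing.* Each kernel is the second-order Hoeffding component of $\operatorname{sign}\ell$, where $\ell$ is an affine function on $\mathbb R^2$ with $|\nabla\ell|=1$. Put $\theta=n^{-2/5}$. Define $h^\theta$ and $F^\theta$ by replacing $\operatorname{sign}\ell$ with $\tanh(\ell/\theta)$, leaving the last column unchanged. The new kernels are bounded and centered in each variable. They satisfy
$$|\nabla h^\theta|\le C/\theta,\qquad \mathbb E(h-h^\theta)^2\le C\theta.$$

Apply (B3) with $r=h-h^\theta$. For each $i$, the sum $\sum_k\mathbb E[r_{ki}^2\mid y]$ has mean at most $Cp\theta$. By (A4), its fluctuations are $\prec\sqrt p$. Hence w.o.p. $\sum_ks_k\le Cp\sqrt\theta$ for all unit $v$, and the net argument gives
$$\|F-F^\theta\|\prec\theta^{1/4}=n^{-1/10}.$$
It therefore suffices to prove (c) and (d) for $F^\theta$, which also satisfies (a).

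*Proof of (c).* Let $\dot F$ be the entrywise derivative of $F^\theta$ with respect to $y$. The first $j-1$ columns of $\theta\sqrt M\dot F$ satisfy the hypotheses of (B3), so $\|\dot F\|\prec1/\theta$. Its rows $\dot F_k$ have norm at most $Cn^{-1/2}/\theta$. By (a), the rows $W_k$ of $W=NF^\theta$ have norm $\prec n^{-1/2}$.

The derivative of $F^{\theta\top}NF^\theta$ in the direction $y'$ is $\sum_ky_k'\dot F_k^\top W_k$, plus the transpose of the same expression for $N^\top$. By Jensen's inequality, the moments of its norm can only increase if we replace $y'$ by an $N(0,LI)$ vector. Apply (A6) to the resulting independent series, conditionally on the data. Its norm is
$$\prec\ \|\dot F\|\max_k|W_k|+\|W\|\max_k|\dot F_k|\ \prec\ n^{-1/2}/\theta=n^{-1/10},$$
and the same bound holds for its moments. Now (A5) proves (c).

*Proof of (d).* By linearity, assume that $N$ is real and positive semidefinite. Fix $y$ and a real unit vector $v$. As a function of $\mathbf x_1,\dots,\mathbf x_{j-1}$, the quantity $|N^{1/2}F^\theta v|$ is $C/(\theta\sqrt M)$-Lipschitz and has bounded $L^2$ norm.

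By Gaussian concentration, it is within $Cn^{-1/10}$ of that $L^2$ norm with probability at least $1-e^{-3n}$. A $1/4$-net of at most $9^n$ vectors then gives
$$\big\|F^{\theta\top}NF^\theta-\mathbb E[F^{\theta\top}NF^\theta\mid y]\big\|\prec n^{-1/10}.$$
Integrating over $y$ proves (d).

*Proof of (e).* By (A3), $\|N\circ\Sigma^{\circ m}\|\le\|N\circ\Sigma\|$ for all $m\ge1$. Apply (B1), given the past, to $f=Fv$ and $g=Fv'$. Cauchy-Schwarz and Parseval give
$$\|\mathbb E'F^\top NF\|\le\|N\circ\Sigma\|\,\|\mathbb E'F^\top F\|.$$
The last factor is bounded w.o.p., by (d) with $N=I$.

*Proof of (f).* At most $n^{7/4}$ rows of $X$ have squared norm above $n^{-1/4}$. Write $X=X'+X''$, where $X'$ consists of these rows. By (B4), $\|F^\top X'\|^2\prec n^{-1/4}$. By (A3), $\|(X''X''^*)\circ\Sigma\|\le Ln^{-1/4}$. So (c) and (e) give $\|F^\top X''\|^2\prec n^{-1/10}$. ∎

## Appendix C: Proof of Theorem 3

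Let $\bar\Theta$ consist of the $M$ columns of $F$ indexed by pairs. Put $a_{ki}(t,f)=u(e^{-t}y_{ki}-\beta_k\cdot f)$. The Hoeffding decomposition reads
$$\sqrt M(\Theta-\bar\Theta)_{k,(ij)}=a_{ki}(t_j,f_j)-a_{kj}(t_i,f_i)-\mathbb Ea_{ki}(t_j,f_j).$$
The derivatives of $u$ have Gaussian decay. On the box $[-L\log n,L\log n]^{d+1}$, the derivatives of order $m$ of $a_{ki}$ are therefore at most $C_m(\log n)^m$, whatever the value of $y_{ki}$. The same holds for $\mathbb Ea_{ki}$.

Divide the box into cubes of side $n^{-1/(4d+4)}$, and use Taylor polynomials of a large fixed degree on each cube. All these functions are then uniformly within $n^{-5}$ of one deterministic function space $\mathcal P$, of dimension at most $n^{1/3}$. Let $\Pi$ be the projection of $\mathbb R^M$ onto the span of the vectors
$$\big(\mathbf 1_{i=l}\,\pi(t_j,f_j)\big)_{i<j},\qquad\big(\mathbf 1_{j=l}\,\pi(t_i,f_i)\big)_{i<j},\qquad l\le n,\ \pi\in\mathcal P.$$
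It has rank at most $2n^{4/3}$, and $\|(\Theta-\bar\Theta)(I-\Pi)\|=O(n^{-4})$. Let $Z$ be the isometric embedding of $\operatorname{ran}\Pi\oplus\mathbb R^n$. Since $\Theta$ and $\bar\Theta$ have norm $O(n)$,
$$\boldsymbol\tau\succeq\Theta(I-\Pi)\Theta^\top=FF^\top-FZZ^\top F^\top+O(n^{-3}). \tag{C1}$$

We may assume that $\delta$ is small. Take $E=E_--\delta/2$, which is bounded because $\mu$ has bounded mean. Then $Q(E)$ is positive definite and $B^0\succeq cI$. By (7), $A+FF^\top-E$ is positive definite w.o.p. By (6), so is
$$I-Z^\top F^\top GFZ=Z^\top B^0Z+o(1).$$
A Schur complement shows that $A+FF^\top-FZZ^\top F^\top-E$ is positive definite. Together with (C1), this proves the first assertion.

For the second assertion, the same argument with a smaller $\delta$ shows that both $(\boldsymbol\tau+A-z)^{-1}$ and $G$ are bounded w.o.p. By (C1), the matrix $\boldsymbol\tau-FF^\top$ has rank $O(n^{4/3})$, up to an error of norm $O(n^{-3})$. The normalized traces of the two resolvents against $N$ thus differ by $O(n^{-2/3})$. Finally, apply (6) with $X=[N^\top e_k,e_k]$ and $Z=0$, and average over $k$. ∎

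## Appendix D: Proofs of the corollaries

*Proof of Corollary 1.* The function $\psi$ is concave on $(-\infty,\kappa_1)$, with $\psi(0)=0$ and $\psi'(0)=1-q'>0$. By (A2), $\operatorname{supp}\mu\subset[\lambda_-,\infty)$. Theorem 2(iii) therefore gives $\lambda_{\min}(\boldsymbol\tau)\ge\lambda_--o(1)$. Replacing each $\kappa_k$ by $\kappa_1$ decreases $\psi$ on $(0,\kappa_1)$, which proves the stated lower bound on $\lambda_-$.

By Borel-Cantelli, we may fix a realization on which Theorem 2 holds eventually, for every $\delta$ and for all vectors in an eigenbasis of $K$. From any subsequence, extract a further one with the following properties:

- $\lambda_{\min}(\boldsymbol\tau)\to\ell$ and $\kappa_1\to\kappa$;
- $q'$, $\lambda_-$ and the spectral distribution of $K$ converge;
- $1/b-1\to s$ in the upper half-plane.

Then $\psi\to\psi_\infty$ off $[\kappa,\infty)$. Put $x(z)=z(1+s(z))$, so that $\psi_\infty(x(z))=z$. By Theorem 2(ii), both $s$ and
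$$\lim\phi^\top(\boldsymbol\tau-z)^{-1}\phi=\frac{1+s(z)}{\kappa-x(z)} \tag{D1}$$
are Stieltjes transforms of measures on $[\ell,\infty)$.

For real $z\in(0,\ell)$ they are therefore finite and positive, which forces $0<x(z)<\kappa$. By continuity, $\psi_\infty(x(z))=z$ still holds, so $\lim\lambda_-\ge z$. Letting $z\uparrow\ell$ proves the first assertion.

Under the gap assumption, $\psi_\infty$ extends analytically past $\kappa$. Let $x_*$ be its maximizer on $[0,\kappa]$. Then $\ell=\psi_\infty(x_*)$, and $x(z)\uparrow x_*$ as $z\uparrow\ell$. The measure in (D1) gives the point $\ell$ the mass
$$\lim_{x\uparrow x_*}\frac{x}{\psi_\infty(x)}\cdot\frac{\psi_\infty(x_*)-\psi_\infty(x)}{\kappa-x}.$$
If $\psi_\infty'(\kappa)\le0$, this mass vanishes, and the overlap tends to zero.

Otherwise $x_*=\kappa$, and the mass is $\kappa\psi_\infty'(\kappa)/\psi_\infty(\kappa)$. This is the limit of the claimed expression. Fix $x$ slightly above $\kappa$. By (A2), $E=\psi(x)$ stays away from $\operatorname{supp}\mu$, and $b(E)>0$. The matrix $Q(E)=b(E)^{-1}(K-x)^{-1}$ is bounded, and all but one of its eigenvalues exceed a positive constant. So $\sigma\ge c$ near $E$. By Theorem 2(iii), $\boldsymbol\tau$ has exactly one eigenvalue below $E$. Since $\lim E>\ell$, its eigenvector carries the whole atom. ∎

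*Proof of Corollary 2.* Take $A=t\Sigma$ with $0\le t\le1$, $z=-\gamma$ and $a=g/|g|$. Write (3) as $b+b\operatorname{tr}(KQ)/M=1$. The derivative of the left side in $b$ is
$$1+\frac{\operatorname{tr}KQ-b\operatorname{tr}KQKQ}M\ge1,$$
because $bQKQ\preceq Q$. Hence $b$ and $Q$ have bounded first and second derivatives in $t$. At $t=0$, differentiation gives
$$\partial_tb=\zeta,\qquad-\partial_tQ=Q(\Sigma+\zeta K)Q.$$

The function $t\mapsto a^\top(\boldsymbol\tau+\gamma+t\Sigma)^{-1}a$ also has a bounded second derivative. Apply Theorem 2(ii) at $t=0$ and $t=n^{-c_0/2}$, and take the difference quotient. This gives
$$a^\top(\boldsymbol\tau+\gamma)^{-1}\Sigma(\boldsymbol\tau+\gamma)^{-1}a=a^\top Q(\Sigma+\zeta K)Qa+o(1).$$
Both the main term and $a^\top Qa$ are bounded below, so the first formula follows.

If $q'\le1-1/L$, then $b\ge1-q'$ and $\|Q\|\le C$, uniformly in $\gamma\ge0$. By Corollary 1, eventually $\boldsymbol\tau\succeq cI$. After multiplication by $|g|^2$, the risk and its deterministic approximation are therefore Lipschitz in $\gamma\in[0,1]$, uniformly in $n$. Let $\gamma\downarrow0$. In the limit, $b=1-q'$, $Q=K^{-1}/b$ and $\zeta=\operatorname{tr}(K^{-1}\Sigma)/(M-p)$. ∎

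*Proof of Corollary 3.* By concentration on the sphere, $g^\top Ng=\operatorname{tr}N+o(p)$ for every bounded $N$ independent of $g$. Since $\dim\mathcal V\le n$, the projections of $g$ and $\Sigma g$ on $\mathcal V$ have norm $o(\sqrt p)$.

Let $w=sg+v$, with $v\in\mathcal V$, satisfy $w^\top g=1$ and $p\,w^\top\Sigma w\le2$. Then $|w|\le Cp^{-1/2}$, hence $|v|\le Cp^{-1/2}$ and $sp=1+o(1)$. Therefore
$$w^\top\Sigma w\ge s^2g^\top\Sigma g+2s\,v^\top\Sigma g=(1+o(1))/p.$$
The choice $w=g/p$ attains this value, which proves the first assertion.

Applying Corollary 2 conditionally on $g$ gives
$$p\,w_\gamma^\top\Sigma w_\gamma=\frac{p\operatorname{tr}Q(\Sigma+\zeta K)Q}{(\operatorname{tr}Q)^2}+o(1).$$
For large $\gamma$, we have $\gamma Q=I-K/\gamma+O(\gamma^{-2})$ and $\zeta=O(\gamma^{-2})$. The fraction thus equals
$$1-\frac2{\gamma p}\sum_{k\ne l}K_{kl}\Sigma_{kl}+O(\gamma^{-2}).$$
The arcsine series gives $K_{kl}\Sigma_{kl}\ge\Sigma_{kl}^4/(4\pi)$. A large fixed $\gamma$ then proves the second assertion.

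The same series gives $|K_{kl}|\le|\Sigma_{kl}|^3/3$. In the last case, therefore, $\|K-I/3\|_F^2=o(p)$. The fraction is then $1+\zeta/3+o(1)$, and $\zeta\ge0$. ∎
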